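\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Subgame Perfection Is NP-Hard\\ for Fixed-Point Problems and Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subgame perfect method attains, at every iteration, the best worst-case guarantee that its past oracle answers allow. Such methods are known in smooth and nonsmooth convex minimization, where they cost one convex program per iteration. We prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method is subgame perfect for nonexpansive fixed-point problems or, equivalently, for monotone inclusions with a resolvent oracle. This holds even if optimality is required only along the method's own trajectories, and only up to an inverse polynomial relative error. After an arbitrary history of length $n$, the optimal guarantee is NP-hard to approximate within any factor $2^{\mathrm{poly}(n)}$, whether one or polynomially many iterations remain. In contrast, if the final residual is replaced by the smallest convex combination of the residuals, we determine the value of every subgame and attain it with two convex quadratic programs per iteration.
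\end{abstract}

\section{Introduction}

Let $T:\R^d\to\R^d$ be nonexpansive in the Euclidean norm, and consider the problem
$$\text{find } x\in\R^d \text{ such that } x=Tx$$
in high dimension. We access $T$ through the residual oracle
$$x\mapsto g(x)\coloneqq\tfrac12(x-Tx).$$
The maps $x\mapsto x-g(x)$ arising this way are exactly the resolvents of maximal monotone operators. The model therefore also describes proximal point methods for monotone inclusions.

Let $\cT_R$ be the set of nonexpansive maps having a fixed point of norm at most $R$. A method deterministically chooses points $x_0,\dots,x_N$, each as a function of the earlier oracle answers, and aims to make $\|g(x_N)\|$ small. The minimax theory of this problem is well understood. Halpern's iteration~\cite{Halpern} guarantees $R/(N+1)$, as shown by Lieder~\cite{Lieder} and Kim~\cite{Kim}, and Park and Ryu~\cite{ParkRyu} proved a matching lower bound. Many other methods attain this rate~\cite{YKSR}, and all those with fixed steps have been classified~\cite{YRG}. Methods with memory, such as Anderson acceleration~\cite{Anderson}, cannot improve the worst case (see also~\cite{JSY}), although they are often much faster in practice. Minimax optimality thus says little about how memory should be used.

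Grimmer, Shu, and Wang~\cite{SPGM} introduced a criterion that does. For a history $\cH=\{(x_i,g_i)\}_{i=0}^{n-1}$, let $\cT_R^{\cH}$ contain the maps in $\cT_R$ with $g(x_i)=g_i$ for all $i<n$. Call $\cH$ \emph{consistent} if this set is nonempty. With $K=N-n+1$ points left to choose, the best available guarantee is
\begin{equation}\label{eq:value}
V_K(\cH)\coloneqq\inf_{A}\ \sup_{T\in\cT_R^{\cH}}\|g(x_N)\|,
\end{equation}
where $A$ ranges over all deterministic rules for choosing $x_n,\dots,x_N$. We call a method \emph{$\alpha$-subgame perfect} if, for every consistent history $\cH$ of length $n\le N$ that the method itself can generate, its final point satisfies
\begin{equation}\label{eq:perfect}
\|g(x_N)\|\le\alpha\,V_{N-n+1}(\cH)\qquad\forall T\in\cT_R^{\cH}.
\end{equation}
Subgame perfection is the case $\alpha=1$.

In convex minimization this criterion is affordable. It was met for smooth problems in~\cite{SPGM}, and Hallak~\cite{Hallak} extended that result to histories generated by other methods. Grimmer and Wang~\cite{GW} met it for nonsmooth problems, using the Kelley-like method of Drori and Teboulle~\cite{DT} for a subgradient oracle and a new method, SPPPA, for a proximal oracle. Each of these methods solves one second-order cone program per iteration. Fixed-point and monotone operator problems are the first further setting proposed in the conclusion of~\cite{GW}. They have the ingredients used in the earlier cases: exact interpolation conditions, an optimal method with a short inductive proof, and a matching hard instance.

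We show that they nevertheless admit no efficient subgame perfect method, unless $\mathrm P=\mathrm{NP}$. To our knowledge this is the first computational obstruction to subgame perfection of first-order methods. Exhibiting a history at which~\eqref{eq:value} is hard to compute would not prove it. A method chooses its own queries and might never meet such a history, and the guarantees for the new methods of~\cite{SPGM,GW} are indeed stated along their own trajectories. Our main task is to drive \emph{every} nearly subgame perfect method into a history that encodes a given Boolean formula.

\paragraph{Contributions and organization.}
Section~\ref{sec:game} sets up the game and gives a general construction of adversarial answers. Section~\ref{sec:bounds} solves the game exactly when performance is measured by the best convex combination of residuals (Theorem~\ref{thm:averaged}). It then bounds $V_K$ on both sides by nonconvex quadratic programs over a simplex (Theorem~\ref{thm:sandwich}). Section~\ref{sec:hard} proves our main result: a polynomial-time $(1+N^{-60})$-subgame perfect method would decide 3SAT (Theorem~\ref{thm:main}). The same construction shows that, after arbitrary histories, even exponentially poor approximations of $V_K$ are NP-hard (Theorem~\ref{thm:arbitrary}).

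\section{The Fixed-Point Game}\label{sec:game}

Throughout, $d\ge 2N+3$, and a history of length $n$ has $K=N-n+1$ points remaining. Given $\cH$, put $y_i=x_i-g_i$ and $Tx_i=x_i-2g_i$, and define
\begin{gather*}
Q_{i,j}\coloneqq\ip{g_i-g_j}{y_i-y_j}=\tfrac14\big(\|x_i-x_j\|^2-\|Tx_i-Tx_j\|^2\big),\\
P(\cH)\coloneqq\{u\in\R^d:\ \ip{g_i}{y_i-u}\ge0\ \ \forall i<n\}.
\end{gather*}
A nonexpansive map on a subset of $\R^d$ extends to all of $\R^d$ by Kirszbraun's theorem. In our notation this reads as follows.

\begin{lemma}[\cite{Kirszbraun}]\label{lem:interp}
There is a nonexpansive map that agrees with $\cH$ and fixes $u$ if and only if $u\in P(\cH)$ and $Q_{i,j}\ge0$ for all $i,j<n$.
\end{lemma}

An answer $g$ to a query $x$ is \emph{admissible} if the extended history $\cH^+=\cH\cup\{(x,g)\}$ is consistent. Every consistent history is realized by a single map. So if $V_0$ denotes the norm of the last answer,
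\begin{equation}\label{eq:bellman}
V_K(\cH)=\inf_x\ \sup_{g\text{ admissible}}V_{K-1}(\cH^+).
\end{equation}
Our upper bounds on $V_K$ use the analysis of Halpern's iteration, in the form given in~\cite[eq.~(15)]{YRG}.

\begin{lemma}[\cite{Lieder,Kim}]\label{lem:halpern}
Let $T$ be nonexpansive, $z_1=z$, and $z_{j+1}=(z+jTz_j)/(j+1)$. Then $g=g(z_K)$ satisfies
$$K\|g\|^2+\ip{g}{z_K-g-z}\le0.$$
In particular, $\|g\|\le\|z-\hat x\|/K$ for every fixed point $\hat x$ of $T$.
\end{lemma}

Now fix a consistent $\cH$ and a candidate fixed point $u\in P(\cH)$. Add the record $(x_\star,y_\star,g_\star)=(u,u,0)$, so that $Q_{i,j}\ge0$ on $\cI_\star=\{0,\dots,n-1,\star\}$. Let $\Delta$ be the probability simplex on $\cI_\star$. For $p\in\Delta$, write $\bar x_p,\bar y_p,\bar g_p$ for the $p$-weighted averages of the records, and set
$$C(p)\coloneqq\frac12\sum_{i,j\in\cI_\star}p_ip_jQ_{i,j}=\sum_{i\in\cI_\star}p_i\ip{g_i}{y_i}-\ip{\bar g_p}{\bar y_p}\ \ge0 .$$
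This is the error term in the transportation formula for enlargements of monotone operators~\cite{BSS}. For any $x,g$ and $y=x-g$, expanding gives
\begin{equation}\label{eq:identity}
\sum_{i\in\cI_\star}p_i\ip{g-g_i}{y-y_i}
=C(p)+\ip{g-\bar g_p}{y-\bar y_p}
=C(p)+\ip{g-\bar g_p}{x-\bar x_p}-\|g-\bar g_p\|^2 .
\end{equation}

All our lower bounds come from the next lemma. It combines the fixed-point argument of Debrunner and Flor~\cite{DF} for extending monotone sets with the resisting oracle technique~\cite{NY} of hiding the solution in a new direction.

\begin{lemma}\label{lem:answer}
Let $\cH$ be consistent, $u\in P(\cH)$, $w\ge0$, and $\|u\|^2+w^2\le R^2$. Let $x\in\R^d$, and let $e$ be a unit vector orthogonal to $u$, $x$, and all $x_i,g_i$. Suppose $c,\gamma\in[0,\frac12]$ and a continuous function $m:\Delta\to[0,\infty)$ satisfy
\begin{equation}\label{eq:budget}
m(p)^2-p_\star w\,m(p)\le(1-2c)\,C(p)+\gamma(1-\gamma)\|x-\bar x_p\|^2\qquad\forall p\in\Delta .
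\end{equation}
Then for some $p\in\Delta$ the answer
$$g=\bar g_p+\gamma(x-\bar x_p)+m(p)\,e$$
is admissible, and $u-we\in P(\cH^+)$. Moreover, if $(x,g)$ gets index $n$ and $u-we$ is used as the record $\star$ of $\cH^+$, then $Q_{i,j}$ is unchanged for $i,j\in\cI_\star$, and
\begin{equation}\label{eq:inherit}
Q_{n,i}\ge c\sum_{j\in\cI_\star}p_jQ_{i,j}\qquad\forall i\in\cI_\star .
\end{equation}
\end{lemma}
\begin{proof}
The old values are unchanged because $e\perp g_i$. For each $p$, form $g$ as stated and let $\phi_i(p)$ be the left side of~\eqref{eq:inherit} minus the right side. Replacing $u$ by $u-we$ adds $w\,m(p)$ to $Q_{n,\star}$. Hence~\eqref{eq:identity} and~\eqref{eq:budget} give
$$\sum_ip_i\phi_i(p)=(1-2c)C(p)+\gamma(1-\gamma)\|x-\bar x_p\|^2-m(p)^2+p_\star w\,m(p)\ge0 .$$
By Brouwer's theorem, $p\mapsto\mathrm{proj}_\Delta(p-\phi(p))$ has a fixed point $p$. It satisfies $\ip{\phi(p)}{q-p}\ge0$ for all $q\in\Delta$. Taking $q$ to be each vertex shows $\phi_i(p)\ge0$ for all $i$, which is~\eqref{eq:inherit}. Since $\|u-we\|\le R$, Lemma~\ref{lem:interp} shows that $g$ is admissible.
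\end{proof}

Condition~\eqref{eq:budget} holds whenever $m(p)^2$ equals its right side plus $p_\star^2w^2$, since then $m(p)\ge p_\star w$.

\section{Dynamic Upper and Lower Bounds}\label{sec:bounds}

\subsection{A Subgame Perfect Method for the Averaged Residual}

We first study an easier game, whose loss is the distance from the origin to the convex hull of $g_0,\dots,g_N$. For a consistent history, define
$$\delta(\cH)\coloneqq\mathrm{dist}\big(0,\mathrm{conv}\{g_0,\dots,g_{n-1}\}\big),\qquad
r(\cH)\coloneqq\sqrt{R^2-\mathrm{dist}(0,P(\cH))^2},$$
with $\delta=\infty$ for the empty history. Set $\Theta_0=\delta$ and, for $K\ge1$,
\begin{equation}\label{eq:theta}
\Theta_K(\cH)\coloneqq\left(\frac1{\delta(\cH)^2}+\frac{K^2}{r(\cH)^2}\right)^{-1/2},
\end{equation}
read as $0$ when $\delta$ or $r$ vanishes. When $\delta>0$, separation gives
\begin{equation}\label{eq:margin}
1/\delta(\cH)=\min\{\|a\|:\ \ip{a}{g_i}\ge1\ \ \forall i<n\}.
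\end{equation}

\begin{algorithm}[H]
\caption{A subgame perfect method for the averaged residual}\label{alg:averaged}
Given a radius $R$ and a budget $N$, for $n=0,\dots,N$ with current history $\cH$:
\begin{itemize}
\item If $\delta(\cH)=0$, query any point.
\item Otherwise, let $a$ solve~\eqref{eq:margin}, let $u$ be the point of least norm in $P(\cH)$, and query
$$x_n=u-\frac{R^2-\|u\|^2}{N-n+1}\,a .$$
\end{itemize}
\end{algorithm}

The point $u$ is the iterate of Haugazeau's method~\cite{Haugazeau} with all cuts retained. The correction along $a$ makes the method optimal in every subgame.

\begin{theorem}\label{thm:averaged}
After every consistent history $\cH$, the averaged residual game has value $\Theta_K(\cH)$, and Algorithm~\ref{alg:averaged} attains it. In particular, $V_K(\cH)\ge\Theta_K(\cH)$.
\end{theorem}
\begin{proof}
By induction, it suffices to prove two claims for $K\ge1$. First, every query has an admissible answer with $\Theta_{K-1}(\cH^+)\ge\Theta_K(\cH)$. Second, every admissible answer to the query of Algorithm~\ref{alg:averaged} has $\Theta_{K-1}(\cH^+)\le\Theta_K(\cH)$. Both are clear if $\delta=0$. They are also clear if $r=0$, since $u$ must then be a fixed point. So assume $\delta,r>0$, and put $w=r/\sqrt K$. Then $\Theta_K^{-2}=\|a\|^2+K/w^2$.

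For the first claim, apply Lemma~\ref{lem:answer} with $c=\gamma=0$ and $m(p)=p_\star w$. The vector $a$ lies in the span of the $g_i$, so $a\perp e$. Since $\ip{a+e/w}{g}\ge(1-p_\star)+p_\star=1$, the vector $a+e/w$ is feasible in~\eqref{eq:margin} for $\cH^+$. Also $r(\cH^+)^2\ge(K-1)w^2$. Thus
$$\Theta_{K-1}(\cH^+)^{-2}\le\|a\|^2+1/w^2+(K-1)/w^2=\Theta_K(\cH)^{-2}.$$

For the second claim, let $g$ answer $x=u-w^2a$. We may assume $\Theta_{K-1}(\cH^+)>0$, so $g\ne0$. Let $a^+,u^+$ be the new minimizers, and put $\ell_a=\|a^+-a\|$ and $\ell_u=\|u^+-u\|$. Both feasible sets shrink, so the projection inequality gives
$$\|a^+\|^2\ge\|a\|^2+\ell_a^2,\qquad r(\cH^+)^2\le Kw^2-\ell_u^2 .$$
The two new constraints read $\ip{g}{a^+}\ge1$ and $\ip{g}{u-u^+}\ge\|g\|^2+w^2\ip ga$. Therefore
$$\|g\|(w^2\ell_a+\ell_u)\ge\ip{g}{w^2(a^+-a)+u-u^+}\ge w^2+\|g\|^2\ge2w\|g\|.$$
It follows that $\ell_a^2+\ell_u^2/w^4\ge2/w^2$. Finally, we use $(K-1)^2/z\ge2(K-1)/w^2-z/w^4$ at $z=r(\cH^+)^2$, with the left side read as $0$ if $K=1$. This gives
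\[
\Theta_{K-1}(\cH^+)^{-2}\ge\|a\|^2+\ell_a^2+\frac{K-2}{w^2}+\frac{\ell_u^2}{w^4}\ge\|a\|^2+\frac K{w^2}.\qedhere
\]
\end{proof}

\subsection{Bounds for the Residual}

An average $\bar g_p$ need not be the residual at any point the method can locate. The cost of turning it into one is governed by $C(p)$.

\begin{theorem}\label{thm:sandwich}
Let $\cH$ be a nonempty consistent history, $K\ge1$, $u\in P(\cH)$, and $r^2=R^2-\|u\|^2\ge0$. Then
$$\min_{p\in\Delta}\Big\{\|\bar g_p\|^2+\frac{C(p)}{2^K-1}+\frac{p_\star^2r^2}{K^2}\Big\}
\ \le\ V_K(\cH)^2\ \le\
\min_{p\in\Delta,\ p_\star=0}\Big\{\|\bar g_p\|^2+\frac{C(p)}K\Big\}.$$
\end{theorem}
\begin{proof}
For the upper bound, fix $p$ with $p_\star=0$. Run Halpern's iteration on the map $T+2\bar g_p$ from $z=\bar x_p-2K\bar g_p$. Let $g$ be the residual of $T$ at $z_K$, and let $y=z_K-g$. The shifted map has residual $g-\bar g_p$, so Lemma~\ref{lem:halpern} gives
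$$K\|g-\bar g_p\|^2+\ip{g-\bar g_p}{y-\bar y_p+2K\bar g_p}\le0 .$$
By~\eqref{eq:identity}, $\ip{g-\bar g_p}{y-\bar y_p}\ge-C(p)$. Hence $K\|g\|^2-K\|\bar g_p\|^2\le C(p)$.

For the lower bound, let $F_K(p)$ be the expression minimized on the left. Set $S=2^K-1$, $S'=2^{K-1}-1$, and $w=r/\sqrt K$. Given any query, apply Lemma~\ref{lem:answer} with
$$\gamma=0,\qquad c=S'/S,\qquad m(p)^2=C(p)/S+p_\star^2w^2 .$$
This is allowed because $1-2c=1/S$. Let $p$ be the resulting weights. If $K=1$, then $\|g\|^2=F_1(p)$ and we are done.

Suppose $K\ge2$, and let $C^+$ and $F^+_{K-1}$ refer to $\cH^+$ and $u-we$. Take any probability vector $q$ on $\cI_\star\cup\{n\}$. Put $t=q_n$, and define $\tilde q\in\Delta$ by $\tilde q_i=q_i+tp_i$. By orthogonality of $e$ and by~\eqref{eq:inherit},
$$\|\bar g_q\|^2=\|\bar g_{\tilde q}\|^2+t^2m(p)^2,\qquad C^+(q)\ge c\big(C(\tilde q)-t^2C(p)\big).$$
Since $R^2-\|u-we\|^2=(K-1)w^2$, these relations and the Cauchy--Schwarz inequality give
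$$F^+_{K-1}(q)\ge\|\bar g_{\tilde q}\|^2+\frac{C(\tilde q)}S+w^2\Big(t^2p_\star^2+\frac{q_\star^2}{K-1}\Big)\ge F_K(\tilde q).$$
Thus $\min F^+_{K-1}\ge\min F_K$, and induction with~\eqref{eq:bellman} completes the proof.
\end{proof}

\begin{remark}
If no fixed point is assumed to exist, the same proofs apply with the index $\star$ deleted. The two bounds then meet at $K=1$, giving $V_1(\cH)^2=\min_p\{\|\bar g_p\|^2+C(p)\}$. An optimal last step is the Anderson step $\sum_ip_iTx_i$. Its nonnegative weights minimize Anderson's objective $\|\bar g_p\|^2$ plus the possibly nonconvex term $C(p)$.
\end{remark}

\begin{remark}\label{rem:exist}
If running time is ignored, $\alpha$-subgame perfect methods exist for every $\alpha>1$. When $V_K(\cH)>0$, choose a query within a factor $\alpha^{1/(N+1)}$ of the infimum in~\eqref{eq:bellman}. The admissible answers have a closed, locally bounded graph, so by induction the supremum there is upper semicontinuous in $(\cH,x)$. The query can therefore be taken rational. When $V_K(\cH)=0$, apply Theorem~\ref{thm:sandwich} with $u$ of least norm. Either $r=0$ and $u$ is a fixed point, or some $p\in\Delta$ solves the linear system $p_\star=0$, $\bar g_p=0$, $\sum_ip_i\ip{g_i}{y_i}=0$, and $\bar x_p$ is a fixed point by~\eqref{eq:identity}. These points can also be taken rational on rational histories.
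\end{remark}

\section{Hardness of Subgame Perfection}\label{sec:hard}

From now on $R=1$ and $d=2N+3$. A \emph{polynomial-time method} is a deterministic Turing machine that receives $N$, outputs rational queries, and on rational answers $g_0,g_1,\dots$ runs in total time polynomial in $N$ and the encoding length of those answers.

\begin{theorem}\label{thm:main}
If some polynomial-time method is $(1+N^{-60})$-subgame perfect for all sufficiently large $N$, then $\mathrm P=\mathrm{NP}$.
\end{theorem}

By Remark~\ref{rem:exist}, methods with this guarantee and with rational queries do exist, so the obstruction is computational. We have not optimized the exponent. When the history is part of the input, the gap is far larger.

\begin{theorem}\label{thm:arbitrary}
Let $K(\cdot)$ and $s(\cdot)$ be nonzero polynomials with nonnegative integer coefficients. Given a consistent rational history $\cH$ of length $n$, it is NP-hard to approximate $V_{K(n)}(\cH)$ within a factor $2^{s(n)}$. It is also NP-hard to find a point whose residual is at most $2^{s(n)}V_1(\cH)$ for every $T\in\cT_1^{\cH}$.
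\end{theorem}

The adversary behind Theorem~\ref{thm:main} repeatedly gives very informative answers, each confining the fixed point to a much smaller ball than before. A nearly subgame perfect method must query close to the center of that ball at once. Its queries are then predictable, which lets the adversary write a formula into the values $Q_{i,j}$. A good final point reveals a satisfying assignment.

\subsection{Forcing the Next Query}

If the fixed point is known to lie within distance $r$ of $u$, restarting Halpern's iteration at $u$ guarantees $r/K$. The following proposition shows that, when all past residuals are large and lie in a pointed cone, only queries near $u$ can match this guarantee.

\begin{proposition}\label{prop:force}
Let $\cH$ be consistent, $K\ge2$, $u\in P(\cH)$, and $r^2=1-\|u\|^2>0$. Suppose that a unit vector $v$ and numbers $0<\sigma\le1/100$ and $D\ge1$ satisfy
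$$\ip{g_i}{v}\ge\max\{r/\sigma,\ \|x_i-u\|/D\}\qquad\forall i<n .$$
If every admissible answer to a query $x$ has $V_{K-1}(\cH^+)\le(1+\sigma/K)\,r/K$, then
$$\|x-u\|\le10D\sqrt\sigma\,r .$$
\end{proposition}
\begin{proof}
Put $w=r/\sqrt K$. Apply Lemma~\ref{lem:answer} with $c=0$, $\gamma=\frac12$, and $m(p)^2=\frac14\|x-\bar x_p\|^2+p_\star^2w^2$. Since $n\le N-1$, we may also take $e\perp v$. For the resulting $p$ and $g$, write
$$m=m(p),\qquad\zeta=\tfrac12\|x-\bar x_p\|,\qquad\beta=\ip{\bar g_p}{v},\qquad h=\ip gv,\qquad L=\sqrt{m^2+h_+^2},$$
where $h_+=\max\{h,0\}$. By construction,
\begin{equation}\label{eq:three}
m\ge\zeta,\qquad h\ge\beta-\zeta,\qquad\beta\ge(1-p_\star)w/\sigma .
\end{equation}
We have $L>0$, because $m=0$ forces $\zeta=p_\star=0$ and so $h>0$. Consider
$$a=\frac{me+h_+v}{L^2}+\frac\sigma w(e+v).$$
The hypothesis gives $\ip a{g_i}\ge1$ for $i<n$, and~\eqref{eq:three} gives $\ip ag=1+\frac\sigma w(m+h)\ge1$. Hence $1/\delta(\cH^+)\le1/L+2\sigma/w$. Also $r(\cH^+)^2\ge(K-1)w^2$. Theorem~\ref{thm:averaged} now yields
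$$\Big(\frac1L+\frac{2\sigma}w\Big)^2+\frac{K-1}{w^2}\ \ge\ V_{K-1}(\cH^+)^{-2}\ \ge\ \frac{K}{(1+\sigma/K)^2w^2}\ \ge\ \frac{K-2\sigma}{w^2}.$$
Thus $w/L\ge\sqrt{1-2\sigma}-2\sigma\ge1-4\sigma$, and so $L^2\le(1+9\sigma)w^2$.

By~\eqref{eq:three}, $\beta\le m+h_+\le2w$, whence $1-p_\star\le2\sigma$. Therefore
$$\zeta^2+h_+^2=L^2-p_\star^2w^2\le13\sigma w^2 .$$
This gives $\zeta\le\sqrt{13\sigma}\,w$ and $\beta\le\zeta+h_+\le\sqrt{26\sigma}\,w$. We conclude that
\[
\|x-u\|\le2\zeta+\sum_{i<n}p_i\|x_i-u\|\le2\zeta+D\beta\le13D\sqrt\sigma\,w\le10D\sqrt\sigma\,r.\qedhere
\]
\end{proof}

\subsection{Dynamic Construction of the Hard History}

Fix a 3SAT formula with $k$ clauses, each having three literal occurrences. Put $M=4k+2$. By repeating clauses, assume $M\ge1000$. Fix a rational $0<\kappa\le M^{-2}$, so that $M\kappa\le10^{-3}$. We construct $M$ answers, indexed by $0,\dots,M-1$. The encoding follows the idea of Motzkin and Straus~\cite{MS}, in which cross terms of a quadratic form on the simplex penalize incompatible pairs.

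\paragraph{Directions.}
Index the clauses by $1,\dots,k$ and the literal occurrences by $\mathcal O=\{k+1,\dots,4k\}$. Let $\ell(j)$ be the clause containing occurrence $j$. Write $i\sim j$ if occurrences $i$ and $j$ are negations of each other. With standard basis vectors $e_0,\dots,e_{M-1}$, define
\begin{align*}
b_0&=e_0,\\
b_\ell&=e_0+e_\ell&&(1\le\ell\le k),\\
b_j&=\kappa e_0+e_{\ell(j)}+\kappa^2\Big(e_j-\sum_{i<j,\ i\sim j}e_i\Big)&&(j\in\mathcal O),\\
b_{M-1}&=\kappa e_0-\sum_{\ell=1}^ke_\ell+\kappa^2\Big(e_{M-1}-2\sum_{j\in\mathcal O}e_j\Big).
\end{align*}
Each $b_i$ lies in $\mathrm{span}\{e_0,\dots,e_i\}$ and has coordinates in $[-1,1]$. Moreover,
$$\ip{b_i}{e_0}\ge\kappa,\qquad\ip{b_i}{e_i}\in\{1,\kappa^2\},\qquad1\le\|b_i\|^2\le M,\qquad
\lambda_i\coloneqq\frac{\|b_i\|^2}{\ip{b_i}{e_i}}\in[1,\kappa^{-3}].$$

\paragraph{Scales.}
Put $\varepsilon=\kappa^{33}$ and $r_0=1$. Define
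$$(t_i,r_{i+1})=\frac{r_i}{1+\varepsilon^2}\,(1-\varepsilon^2,\,2\varepsilon)\quad(i\le M-2),\qquad
(t_{M-1},r_M)=\frac{r_{M-1}}5\,(3,4),$$
and let $u_n=-\sum_{i<n}t_ie_i$. These quantities are rational, and $r_i^2=t_i^2+r_{i+1}^2$. Consequently $1-\|u_n\|^2=r_n^2$, and $\|u_n-u_j\|\le r_n$ for $j\ge n$. We also have
\begin{equation}\label{eq:scales}
r_i/2\le t_i\le r_i\quad(i\le M-1),\qquad r_j\le4\varepsilon t_i\quad(i<j\le M-1).
\end{equation}

\paragraph{Answers.}
Put $\nu=\varepsilon t_{M-1}^2$. The adversary answers the query $x_i$ with
\begin{equation}\label{eq:adversary}
g_i=\rho_ib_i,\qquad\rho_i=\nu\left\lfloor\frac{\ip{b_i}{x_i-u_M}}{\nu\|b_i\|^2}\right\rfloor .
\end{equation}
The rounding keeps the encoding length of the answers independent of that of the queries. Up to rounding, $y_i$ is the projection of $x_i$ onto the hyperplane through $u_M$ with normal $b_i$. Since $b_i\perp u_n-u_M$ for $n>i$,
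\begin{equation}\label{eq:cuts}
0\le\ip{b_i}{y_i-u_n}\le M\nu\qquad(i<n\le M).
\end{equation}
Let $\cH_n$ be the history after $n$ answers. Call the query $x_i$ \emph{accurate} if $\|x_i-u_i\|\le\kappa^9t_i$.

\subsection{Properties of the Hard History}

The next lemma is a direct calculation, carried out in Appendix~\ref{app:slack}.

\begin{lemma}\label{lem:slack}
Suppose $x_0,\dots,x_{n-1}$ are accurate, where $n\le M$. Then $\kappa^3t_i/2\le\rho_i\le2t_i/\lambda_i$ for $i<n$. For $i<j<n$:
\begin{enumerate}
\item[(i)] $Q_{i,j}\ge0$;
\item[(ii)] $Q_{i,j}\ge\rho_i\rho_j$ if $i,j\in\mathcal O$ and $i\sim j$;
\item[(iii)] $Q_{i,j}\le5\kappa^2\rho_i\rho_j$ if $i,j\in\mathcal O$ lie in different clauses and $i\not\sim j$, or if $i\in\mathcal O$ and $j=M-1$.
\end{enumerate}
\end{lemma}

We first check that the answers are admissible and that they localize the fixed point.

\begin{proposition}\label{prop:localize}
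Suppose $x_0,\dots,x_{n-1}$ are accurate, where $n\le M$. Then $\cH_n$ is consistent and $u_n\in P(\cH_n)$. If $n\le M-1$, then $V_K(\cH_n)\le(1+\kappa^{29})\,r_n/K$.
\end{proposition}
\begin{proof}
The first assertion follows from Lemmas~\ref{lem:interp} and~\ref{lem:slack} and~\eqref{eq:cuts}. For the second, write $-u_n=\sum_{i<n}\mu_ib_i$. The coefficients solve the triangular system
$$\ip{b_i}{e_i}\,\mu_i=t_i-\sum_{i<j<n}\mu_j\ip{b_j}{e_i}.$$
We claim $0\le\mu_i\le2t_i/\kappa^2$. If this holds for all $j>i$, then by~\eqref{eq:scales} the last sum has absolute value at most $8M\varepsilon t_i/\kappa^2\le t_i$, so it holds for $i$.

Let $\hat x$ be a fixed point of norm at most $1$. It lies in $P(\cH_n)$, so $\ip{b_i}{\hat x-u_n}\le M\nu$ by~\eqref{eq:cuts}. Hence
$$\|\hat x-u_n\|^2=\|\hat x\|^2-\|u_n\|^2+2\sum_{i<n}\mu_i\ip{b_i}{\hat x-u_n}
\le r_n^2+\frac{4M^2\nu}{\kappa^2}\le(1+\kappa^{29})r_n^2 .$$
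Now apply Lemma~\ref{lem:halpern} with $z=u_n$.
\end{proof}

For the rest of this subsection, assume all $M$ queries are accurate. We consider $\cH_M$ with $u=u_M$, and write $\rho=\rho_{M-1}$. Since $\lambda_{M-1}\ge\kappa^{-2}$, Lemma~\ref{lem:slack} and~\eqref{eq:scales} give
\begin{equation}\label{eq:rho}
\rho\le2\kappa^2t_{M-1}\le r_M,\qquad\rho\le\kappa\rho_i\quad(i\le M-2).
\end{equation}

\begin{proposition}\label{prop:encode}
(a) If the formula is satisfiable, then $V_K(\cH_M)\le M\kappa\rho$ for every $K\ge1$.

(b) Suppose $p\in\Delta$ satisfies
\begin{equation}\label{eq:good}
p_\star\le1/4,\qquad\|\bar g_p\|\le\rho/20,\qquad C(p)\le\rho^2/400 .
\end{equation}
In each clause, select an occurrence $j$ maximizing $p_j\rho_j$. Then no two selected literals are negations of each other, so making them true satisfies the formula.
\end{proposition}
\begin{proof}
(a) Fix a satisfying assignment. Let $J$ consist of $M-1$ and one true occurrence from each clause. Put $\bar\rho=(\sum_{j\in J}1/\rho_j)^{-1}\le\rho$, and let $p_j=\bar\rho/\rho_j$ on $J$ and $p_j=0$ elsewhere. Then $\bar g_p=\bar\rho\sum_{j\in J}b_j$. In $\sum_{j\in J}b_j$ the clause coordinates cancel, the $e_0$ coordinate is $(k+1)\kappa$, and the remainder has norm at most $2(k+1)\kappa^2\sqrt M\le(k+1)\kappa$. With Lemma~\ref{lem:slack}(iii),
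$$\|\bar g_p\|^2+C(p)\le\big(2+\tfrac52\big)(k+1)^2\kappa^2\rho^2\le M^2\kappa^2\rho^2 .$$
The upper bound of Theorem~\ref{thm:sandwich} gives the claim.

(b) Put $\omega_i=p_i\rho_i/\rho$ for $i<M$, so that $\|\sum_i\omega_ib_i\|\le1/20$. The $e_0$ coordinate shows that $\omega_\ell\le1/20$ for each clause $\ell$, and that $\kappa\sum_i\omega_i\le1/20$. By~\eqref{eq:rho}, $\sum_{i\le M-2}p_i\le\kappa\sum_i\omega_i\le1/20$. Hence $\omega_{M-1}=p_{M-1}\ge7/10$. The $e_\ell$ coordinate now gives
$$\sum_{j\in\mathcal O:\ \ell(j)=\ell}\omega_j\ge\omega_{M-1}-\omega_\ell-\tfrac1{20}\ge\tfrac35 .$$
So every selected occurrence has $\omega_j\ge1/5$. If two of them had $i\sim j$, Lemma~\ref{lem:slack}(ii) would give $C(p)\ge p_ip_jQ_{i,j}\ge\rho^2/25$, contrary to~\eqref{eq:good}.
\end{proof}

A method outputs a point rather than weights $p$. We recover suitable weights from any good point by convex programming.

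\begin{proposition}\label{prop:decode}
Suppose $\cH_M$ is rational. Given a rational $x$ such that every admissible answer to $x$ has norm less than $\rho/100$, one can compute a satisfying assignment in polynomial time.
\end{proposition}
\begin{proof}
Put $m_0=\rho/100$ and, on $\Delta$, define
$$\Psi(p)=C(p)+\tfrac14\|x-\bar x_p\|^2+p_\star r_Mm_0 .$$
With $Tx_\star=u_M$, the second expression for $Q_{i,j}$ gives
$$4C(p)+\|x-\bar x_p\|^2=\sum_{i\in\cI_\star}p_i\big(\|x-x_i\|^2-\|Tx_i\|^2\big)+\Big\|\sum_{i\in\cI_\star}p_iTx_i\Big\|^2 .$$
Minimizing $\Psi$ is therefore a rational convex quadratic program, and an exact minimizer $p$ can be found in polynomial time~\cite{KTK}.

If $\min\Psi\ge m_0^2$, then Lemma~\ref{lem:answer} applies with $c=0$, $\gamma=\frac12$, $w=r_M$, and the constant function $m_0$. It yields an admissible answer of norm at least $m_0$, a contradiction. So $\Psi(p)<m_0^2$. Using~\eqref{eq:rho}, we get
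$$C(p)<m_0^2,\qquad\|x-\bar x_p\|<2m_0,\qquad p_\star<1/100 .$$
By Lemma~\ref{lem:interp}, some $T\in\cT_1^{\cH_M}$ fixes $u_M$. Its residual $g$ at $x$ has $\|g\|<m_0$ and makes the left side of~\eqref{eq:identity} nonnegative. Thus $\|g-\bar g_p\|^2\le m_0^2+2m_0\|g-\bar g_p\|$. It follows that $\|g-\bar g_p\|\le3m_0$ and $\|\bar g_p\|\le4m_0$. Hence $p$ satisfies~\eqref{eq:good}, and Proposition~\ref{prop:encode}(b) applies.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:arbitrary}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be such a method. Given a formula, repeat clauses until $M$ is large enough, and take $N=M$ and $\kappa=N^{-2}$. Then $N^{-60}\le\kappa^{29}$. Run $A$ against the answers~\eqref{eq:adversary}.

We show by induction that $x_0,\dots,x_{N-1}$ are accurate. Let $0\le n\le N-1$, so $K=N-n+1\ge2$, and suppose the queries before $x_n$ are accurate. By Proposition~\ref{prop:localize}, $\cH_n$ is a consistent history generated by $A$. Put $\sigma=\kappa^{28}$. By~\eqref{eq:perfect} and the same proposition, the final residual of $A$ on every map in $\cT_1^{\cH_n}$ is at most
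$$(1+\kappa^{29})^2\,r_n/K\le(1+\sigma/K)\,r_n/K .$$
This also bounds $V_{K-1}(\cH_n^+)$ for every admissible answer to $x_n$, because $A$ itself is a continuation from $\cH_n^+$.

For $i<n$, Lemma~\ref{lem:slack} and~\eqref{eq:scales} give
$$\ip{g_i}{e_0}\ge\kappa^4t_i/2,\qquad r_n/\sigma\le4\kappa^5t_i,\qquad\|x_i-u_n\|\le\kappa^9t_i+r_i\le3t_i .$$
So Proposition~\ref{prop:force} applies with $u=u_n$, $v=e_0$, and $D=6\kappa^{-4}$. It gives
$$\|x_n-u_n\|\le60\kappa^{10}r_n\le120\kappa^{10}t_n\le\kappa^9t_n ,$$
which completes the induction.

Each $\rho_i$ is a multiple of $\nu$ in $(0,2]$, and $\nu$ has encoding length $O(N\log N)$. The simulation therefore produces $\cH_N$ and $x_N$ in polynomial time. If the formula is satisfiable, then~\eqref{eq:perfect} and Proposition~\ref{prop:encode}(a) show that every admissible answer to $x_N$ has norm at most $2N\kappa\rho<\rho/100$. The procedure of Proposition~\ref{prop:decode} then returns a satisfying assignment. Running this procedure on any formula and checking its output decides 3SAT.
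\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Given a formula, put $K=K(M)$, $s=s(M)$, and $\kappa=2^{-K-2s}M^{-2}$. Build $\cH_M$ with $x_i=u_i$, which takes polynomial time. If the formula is satisfiable, then $V_K(\cH_M)\le M\kappa\rho$. If it is not, then no $p\in\Delta$ satisfies~\eqref{eq:good}. The lower bound of Theorem~\ref{thm:sandwich} and~\eqref{eq:rho} then give
$$V_K(\cH_M)^2\ge\rho^2\min\Big\{\frac1{16K^2},\ \frac1{400},\ \frac1{400\cdot2^K}\Big\}=\frac{\rho^2}{400\cdot2^K}.$$
The two bounds on $V_K(\cH_M)$ differ by a factor greater than $2^{2s}$, which proves the first claim. For the second, take $K=1$. On a satisfiable formula $2^sV_1(\cH_M)\le\rho/M<\rho/100$, so Proposition~\ref{prop:decode} applies.
\end{proof}

\begin{remark}
In~\cite{SPGM,GW}, iterates are restricted to the span of earlier answers. Theorem~\ref{thm:main} remains true if both the method and the competitors in~\eqref{eq:value} are restricted in this way. Our lower bounds hold for all methods, and the only competitors used are Halpern's iteration from $u_n\in\mathrm{span}\{g_0,\dots,g_{n-1}\}$ and the step $\sum_ip_iTx_i$.
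\end{remark}

\begin{remark}
SPPPA is optimal for a normalized error and needs no radius. The analogous loss here is $\|g(x_N)\|/\mathrm{dist}(0,\mathrm{Fix}\,T)$, and its value is equally hard to approximate after arbitrary histories. Indeed, in the proof of Theorem~\ref{thm:arbitrary} every point of $P(\cH_M)$ has norm at least $\rho_0\ge1/2$, and the upper bound of Theorem~\ref{thm:sandwich} does not use $R$. So the normalized value is at most $2M\kappa\rho$ for satisfiable formulas, while it is always at least $V_K(\cH_M)$.
\end{remark}

\section{Conclusion}

Unless $\mathrm P=\mathrm{NP}$, the efficient subgame perfect methods of convex minimization have no counterpart for nonexpansive fixed-point problems and monotone inclusions. Theorems~\ref{thm:averaged} and~\ref{thm:sandwich} locate the difficulty. Driving an average of residuals to zero can be done optimally by convex programming. Turning that average into the residual of a single point incurs the cost $C(p)$, and choosing the best average then encodes satisfiability.

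Theorem~\ref{thm:main} concerns deterministic methods, a known radius, and an inverse polynomial tolerance. It leaves open whether an efficient method can stay within a constant factor of optimal along its own trajectories, which Theorem~\ref{thm:arbitrary} rules out after arbitrary histories. We also do not know whether Theorem~\ref{thm:main} extends to the normalized loss.

\appendix

\section{Deferred Proof of Lemma~\ref{lem:slack}}\label{app:slack}

We first estimate $\rho_i$. We have $x_i-u_M=t_ie_i+(x_i-u_i)+(u_{i+1}-u_M)$. The last term vanishes if $i=M-1$, and otherwise has norm at most $r_{i+1}\le4\varepsilon t_i$. By accuracy,
$$x_i-u_M=t_i(e_i+z_i),\qquad\|z_i\|\le2\kappa^9 .$$
Before rounding, the coefficient in~\eqref{eq:adversary} equals
$$\frac{t_i}{\lambda_i}\Big(1+\frac{\ip{b_i}{z_i}}{\ip{b_i}{e_i}}\Big).$$
Rounding changes it by at most $\nu$, so
\begin{equation}\label{eq:rhoapprox}
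\Big|\frac{\rho_i\lambda_i}{t_i}-1\Big|\le2\sqrt M\kappa^7+\frac{\nu\lambda_i}{t_i}\le2\sqrt M\kappa^7+\kappa^{30}\le\kappa^6 .
\end{equation}
This proves the stated bounds on $\rho_i$. It also lets us write
\begin{equation}\label{eq:yform}
y_i-u_M=\rho_i(\lambda_ie_i-b_i+z_i'),\qquad z_i'=\Big(\frac{t_i}{\rho_i}-\lambda_i\Big)e_i+\frac{t_i}{\rho_i}z_i,
\end{equation}
where $\|z_i'\|\le\lambda_i(2\kappa^6+4\kappa^9)\le3\kappa^3$ by~\eqref{eq:rhoapprox}.

Next fix $i<j<n$ and expand
$$Q_{i,j}=\ip{g_i}{y_i-u_M}+\ip{g_j}{y_j-u_M}-\ip{g_i}{y_j-u_M}-\ip{g_j}{y_i-u_M}.$$
Bound the first two terms by~\eqref{eq:cuts}, and substitute~\eqref{eq:yform} in the last two. Since $\ip{b_i}{e_j}=0$, the quantity
$$q_{i,j}\coloneqq2\ip{b_i}{b_j}-\lambda_i\ip{b_j}{e_i}$$
satisfies
\begin{equation}\label{eq:qapprox}
\Big|\frac{Q_{i,j}}{\rho_i\rho_j}-q_{i,j}\Big|\le M\nu\Big(\frac1{\rho_i}+\frac1{\rho_j}\Big)+6\sqrt M\kappa^3\le4M\kappa^{30}+6\sqrt M\kappa^3\le\frac{\kappa^2}2 .
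\end{equation}

It remains to compute $q_{i,j}$. Write $[\,\cdot\,]$ for the indicator of a condition.
\begin{itemize}
\item If $i=0$, then $\lambda_i=1$ and $q_{i,j}=\ip{b_j}{e_0}\ge\kappa$.
\item If $1\le i\le k$, then $\lambda_i=2$ and $q_{i,j}=2\ip{b_j}{e_0}\ge2\kappa$.
\item If $i,j\in\mathcal O$, let $n_{i,j}$ count the occurrences $l<i$ with $l\sim i$ and $l\sim j$. Then
$$q_{i,j}=2\kappa^2+2[\ell(i)=\ell(j)]+\|b_i\|^2[i\sim j]+2\kappa^4\big(n_{i,j}-[i\sim j]\big).$$
\item If $i\in\mathcal O$ and $j=M-1$, let $n_i$ count the occurrences $l<i$ with $l\sim i$. Then
$$q_{i,j}=2\big(\kappa^2-1-2\kappa^4(1-n_i)\big)+2\big(\kappa^2+1+\kappa^4(1+n_i)\big)=4\kappa^2+\kappa^4(6n_i-2).$$
\end{itemize}
In the last two cases, the final term has absolute value at most $6M\kappa^4\le\kappa^2/2$. Together with~\eqref{eq:qapprox} and $\|b_i\|^2\ge1$, this proves (i), (ii), and (iii). \qed

\end{document}
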